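# The Capacity Region of the Five-User Linear Deterministic Y-Channel with Common and Private Messages and Arbitrary Channel Matrices Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reciprocal linear deterministic Y-channel in which the link of each user is an arbitrary matrix. Three users exchange private and common messages through a relay, and two more users only listen to the common messages. We prove that, over every fixed finite field, no algorithm decides whether given integer rates are achievable on a given channel of this kind. Nonlinear and adaptive codes are allowed. With seven users, one fixed channel suffices: its capacity region is an undecidable set, and no single-letter formula with bounded alphabets describes it. The same integer matrices give Gaussian MIMO Y-channels whose degrees-of-freedom regions are undecidable. For the fixed Gaussian channel, no log-determinant formula is within a constant gap of capacity. The matrices are specially constructed, and the results do not exclude numerical approximation.

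## I. Introduction

Few multi-user channels have a known capacity region. A productive route to such regions is the linear deterministic model of [2], which removes the noise and keeps broadcast and superposition. One first matches linear schemes with finitely many outer bounds, and then transfers both to the Gaussian network at the cost of a bounded gap.

This program has worked well for users that communicate through one relay. The single-sided genie bound was introduced in [3]. For private messages, the deterministic three-user Y-channel was solved in [4], its Gaussian version was approximated in [5], and a four-user network was solved in [6]. Signal space alignment for the MIMO Y-channel comes from [7], and common messages for $K$ MIMO users were considered in [8]. Ibrahim, Nafie and Mohasseb [1] added common messages to the deterministic three-user channel. Their bounds meet when the two strongest links are equal. They argued that cut-set and genie-aided bounds are insufficient otherwise, and proposed to look for a tighter outer bound and then for the Gaussian capacity.

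In this paper, we show that this program cannot be completed for matrix-valued links once a few more users must decode the common messages. With two additional listeners, achievability is undecidable. With four, there is a single channel for which no finite list of linear outer bounds is tight.

Undecidability is known for network coding [9], for almost multilinear matroids [10], and for the closure of the entropy cone [11]. Those constructions use an unbounded number of variables. Non-polyhedral entropy and network coding regions appear in [12], [13]. Recently, [14] constructed Gaussian networks with many nodes whose capacity at fixed power is noncomputable, and it surveys similar results for discrete relay and interference channels. Those results exclude even approximation, which ours do not. To our knowledge, none of them applies to the linear Y-channel or to its degrees of freedom (DoF).

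Our main step is a converse. It shows that any code reaching certain rates contains an action of a prescribed ring. Several ingredients are borrowed. Encoding equations by invariant subspaces is in the spirit of [15], and the number five is suggested by the fact that the classification of subspace arrangements becomes wild after four subspaces [16]. We measure sets by the coarse dimension of [17], and we encode machines as in [18], [19]. Using a group to make a violated relation occupy a fixed fraction of the space follows [10].

Section II gives the model, the main results and the channel. Section III presents the scheme and Section IV the converse. Section V proves undecidability. Section VI gives two examples, and Section VII concludes.

## II. System Model

There are $K$ full-duplex users and one relay, with no direct links. User $j$ has an integer matrix $H_j$ with $n_j$ rows. The deterministic channel over $\mathbb F_q$ is

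$$Y_R=\sum_j H_j^{\mathsf T}X_j,\qquad Y_j=H_jX_R. \tag{1}$$

Up to relabeling of levels, [1] treats $K=3$, $q=2$ and $H_j=[I\ \ 0]$. In the Gaussian channel, (1) is read over $\mathbb R$, independent standard Gaussian noise is added to every output, and every node has average power $P$.

User $i$ has a private message $W_{ij}$ for each other user $j$ and a common message $W_{ic}$ for all other users. The messages are independent and uniform. Every input may depend on the messages and past outputs of its node. The average error probability must vanish.

Let $\mathcal C_q$ be the deterministic capacity region, in units of $\log q$. The DoF region $\mathcal D$ consists of the tuples whose distance from the Gaussian capacity region, divided by $\frac12\log P$, tends to zero as $P\to\infty$. Throughout, $\mathcal C$ denotes any one of the regions $\mathcal C_q$ or $\mathcal D$.

### A. Main Results

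**Theorem 1.** *Let $K=5$. Suppose that users 1, 2, 3 have all six mutual private rates equal to $R_p$ and all three common rates equal to $R_c$, and that all other rates are zero. No algorithm, given $H_1,\dots,H_5$ and integers $R_p,R_c$, decides whether this tuple lies in $\mathcal C$.*

**Theorem 2.** *There are fixed integer matrices $H_1,\dots,H_7$ such that no algorithm decides whether a given rational tuple lies in their region $\mathcal C$. Only $R_{67}$ and $R_{76}$ need to vary.*

Call a set *definable* if it is first-order definable from real constants, $+$, $\times$, $<$ and $\exp$. Polyhedra are definable. So is every region given by finitely many inequalities in entropies of variables on bounded alphabets, or in log-determinants of covariance matrices of bounded size. Unions over the distributions, convex hulls and closures preserve definability.

**Corollary 1.** *For the matrices of Theorem 2, $\mathcal C$ is not definable. Moreover, no definable family of regions indexed by $P$ is within Hausdorff distance $o(\log P)$ of the Gaussian capacity region.*

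### B. The Channel of a Ring

Let $\mathcal R$ be a finitely presented associative ring with unit. After adding generators for subwords, we may assume that its generators are $t_0=1,t_1,\dots,t_s$ with $s\ge2$, and that every relation has the form

$$t_it_j=\sum_l\beta_lt_l,\qquad \beta_l\in\mathbb Z. \tag{2}$$

We include the relations $t_it_0=t_i$ for $0\le i\le s$.

A *cell* is a vector made of one long block $(v_0,\dots,v_s)$ and $s+1$ short blocks of two coordinates each, numbered $0,\dots,s$. Let $\Phi_1,\dots,\Phi_{k-1}$ list the following operators on a cell, padded with a zero operator if needed so that $k$ is even:

- the projection onto each block;
- for each relation (2), the map that writes $(v_j,\sum_l\beta_lv_l)$ in short block $i$ and zero elsewhere.

A vector of $k$ cells has $u=3k(s+1)$ coordinates. Let $\ell$ return the first coordinate of every block of every cell. It has $r=k(s+2)$ rows. Let $\Pi$ be the projection onto the first cell, and for cells $x_1,\dots,x_k$ put

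$$S_0(x_1,\dots,x_k)=\Big(x_k+\sum_{i<k}\Phi_ix_i,\ x_1,\dots,x_{k-1}\Big).$$

These integer matrices act on vectors over any abelian group $M$.

**Lemma 1.** *Let $N_0\subset M^u$ be a subgroup that is invariant under $\Pi$ and $S_0$ and that $\ell$ maps bijectively onto $M^r$. Then $\mathcal R$ acts on $M$, and the long block of each cell of $N_0$ ranges over $\{(v,t_1v,\dots,t_sv):v\in M\}$. Conversely, every action of $\mathcal R$ on $M$ gives such a subgroup.*

*Proof.* The matrix $S_0$ has an integer inverse, which is an integer polynomial in $S_0$ by the Cayley–Hamilton theorem. The map $\Pi S_0^{-(j-1)}$ moves cell $j$ to cell 1 and erases the rest. The map $((I-\Pi)S_0)^{j-1}\Pi$ moves cell 1 to cell $j$. Combining these with $\Pi S_0$ gives each $\Phi_i$. Hence $N_0=\hat N^k$, where $\hat N$ is invariant under all $\Phi_i$.

The projections split $\hat N$ into blocks. Bijectivity of $\ell$ makes each block the graph of an additive map of its first coordinate. The long block thus defines maps $t_i$. The relations $t_it_0=t_i$ show that short block $i$ is the graph of $t_i$. Invariance under the remaining operators is then exactly (2). For the converse, take these graphs. ∎

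For $v,v'$ of length $u$ and $w$ of length $r$, define

$$T(v,v')=(\Pi v,\ v+\Pi v'),\qquad G(v,v')=(v,\ \ell v'),\qquad S(v,w)=(S_0v,\ w),$$

$$(A_1,B_1)=(I,G),\qquad (A_2,B_2)=(T,\ SG+GT),\qquad (A_3,B_3)=(0,0).$$

Set $R_p=2r$ and $R_c=3(u-r)/2$. The relay input is $(a,b,c,e_4,e_5,e_6,e_7)$. Here $a$ and $c$ have length $2u$, and $b$ has length $u+r$. The extra levels $e_4,\dots,e_7$ have lengths $(u-r)/2$, $R_c$, $3R_c$, $3R_c$. The matrices $H_j$ are given by

$$\begin{aligned}
Y_j&=(a+A_jc,\ b+B_jc),\qquad j=1,2,3,\\
Y_4&=(a,c,e_4),\qquad Y_5=(b,c,e_5),\\
Y_6&=(c^{(1)},e_6),\qquad Y_7=(c^{(2)},e_7),
\end{aligned}\tag{3}$$

where $c^{(i)}$ is the coordinate $v_i$ in the first cell of $c$. Each $H_j$ has full row rank over every field, and

$$n_1=n_2=n_3=2R_c+2R_p,\qquad n_4=n_5=3R_c+2R_p,\qquad n_6=n_7=3R_c+1. \tag{4}$$

For $\theta\in[0,1]^2$, let $\mathbf R(\theta)$ be the tuple of Theorem 1 together with $R_{76}=\theta_1$ and $R_{67}=\theta_2$. The five-user channel is obtained by deleting users 6, 7 and the levels $e_6,e_7$. For that channel we take $\theta=0$.

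A *dimension* on an $\mathcal R$-module $\mathcal M$ is a real function on a family of subgroups, called *tame*. The family contains $0$ and $\mathcal M$. It is closed under sums, intersections, and images and preimages under elements of $\mathcal R$. The function is strictly increasing, has $\dim0=0$ and $\dim\mathcal M=1$, and satisfies

$$\dim(\mathcal V+\mathcal V')+\dim(\mathcal V\cap\mathcal V')=\dim\mathcal V+\dim\mathcal V',\qquad \dim\mathcal V=\dim t\mathcal V+\dim(\mathcal V\cap\ker t).$$

**Theorem 3.** *Consider the five-user or seven-user channel of $\mathcal R$. Let $\mathbb F$ be $\mathbb F_q$ if $\mathcal C=\mathcal C_q$, and $\mathbb R$ if $\mathcal C=\mathcal D$.*

*(a) If $\mathcal R$ acts linearly on $\mathbb F^d$, $d\ge1$, with $\dim\ker t_i\ge\theta_id$ for $i=1,2$, then $\mathbf R(\theta)\in\mathcal C$.*

*(b) If $\mathbf R(\theta)\in\mathcal C$, then $\mathcal R$ has a module $\mathcal M$ with a dimension such that $\dim t_i\mathcal M\le1-\theta_i$ for $i=1,2$. In particular, $\mathcal R\ne0$.*

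We write the proofs for seven users. For five users, omit everything that concerns users 6 and 7.

## III. Achievability

We prove Theorem 3(a). Since rates can be lowered, we may assume that $\dim\ker t_i=\theta_id$. If $\mathbb F$ is finite, we replace it by a large extension field. This only groups channel uses, because the entries of $H_j$ lie in the prime field.

Write $\{j,j',j''\}=\{1,2,3\}$. On the levels $(a,b,c)$, the kernel $K_j$ of $H_j$ consists of the vectors $\kappa_j(z)=(-A_jz,-B_jz,z)$. Direct substitution and the invertibility of $S$ give

$$\sum_j\kappa_j(z_j)=0\iff Gz_2=0,\quad z_1=-Tz_2,\quad z_3=-z_1-z_2. \tag{5}$$

### A. Uplink

In one channel use, user $j\le3$ can reach the subspace $D_j=K_j^\perp$ of the $5u+r$ levels $(a,b,c)$. It has dimension $3u+r$.

Since $\dim\ker G=u-r$, equation (5) shows that $K_1+K_2+K_3$ has dimension $5u+r$. Hence $D_1\cap D_2\cap D_3=0$. Also $K_1\cap K_3=0$, so $D_1+D_3$ is the whole space.

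Choose $P_j\subset D_{j'}\cap D_{j''}$ of dimension $R_p$. This is possible because the intersection has dimension at least $u+r$. The $P_j$ are independent, and their sum meets $D_j$ in $P_{j'}\oplus P_{j''}$. Modulo this sum, each $D_j$ has dimension $2R_c$, and together they span $5(u-r)\ge3R_c$ dimensions.

Rado's theorem [20] says that subspaces contain independent subspaces of prescribed dimensions whenever every subfamily spans at least the sum of its prescribed dimensions. So there are $Q_j\subset D_j$ of dimension $R_c$ such that all six spaces $P_j,Q_j$ are independent.

Users $j'$ and $j''$ send their messages for each other on the same basis of $P_j$, as in [7]. User $j$ sends its common message on $Q_j$. Users 6 and 7 use their extra levels, and users 4 and 5 are silent. The relay obtains the three sums $W_{j'j''}+W_{j''j'}$, the three common messages, and $W_{67},W_{76}$.

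### B. Downlink

We use $d$ channel uses, so each level carries an element of $M=\mathbb F^d$. Take $N_0$ from Lemma 1 and put $N=N_0\oplus N_0$. This space has dimension $R_pd$ and is $T$-invariant. The map $G$ is injective on it, and $GN=N_0\oplus M^r$ is $S$-invariant.

Therefore every $\kappa_j(N)$ lies in $\mathcal S=N\oplus GN\oplus N$. By (5), these three spaces are independent. Each of users 1 to 5 sees $\mathcal S$ in exactly $2R_pd$ dimensions. Users 6 and 7 see it in $(1-\theta_1)d$ and $(1-\theta_2)d$ dimensions.

The relay identifies $W_{j'j''}+W_{j''j'}$ with a vector $z_j\in N$ and sends $\sum_j\kappa_j(z_j)$. It places $W_{76}$ on $e_6$ and $W_{67}$ on $e_7$. It then adds a linear function $\Lambda$ of the three common messages, which may use all levels.

Each user first works modulo the space in which it sees private traffic. By (4), the quotient has dimension $2R_cd$ for users 1, 2, 3 and $3R_cd$ for the others. This equals the number of common symbols that the user does not know. Since $H_j$ is onto, the determinant of the resulting square system is a nonzero polynomial in the entries of $\Lambda$. One choice of $\Lambda$ makes all these determinants nonzero.

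Each user now removes the common messages. Users 6 and 7 read their extra levels. For $j\le3$, the kernel of $H_j$ on $\mathcal S$ is $\kappa_j(N)$. So user $j$ recovers $z_{j'}$ and $z_{j''}$ and subtracts its own messages. The relay's delay of one block costs a vanishing fraction of the rate.

### C. Gaussian Channel

Over $\mathbb R$, all nodes apply the same linear maps, with symbols of power a small fixed multiple of $P$. Each symbol reaches its destinations with additive Gaussian noise whose variance does not depend on $P$. It therefore carries $\frac12\log P-O(1)$ bits. This proves Theorem 3(a). ∎

## IV. Upper Bounds for Arbitrary Codes

We prove Theorem 3(b). Put $L=n\log q$ or $L=\frac n2\log P$, where $n$ is the block length. There is a sequence of codes with vanishing error probability whose message lengths, divided by $L$, tend to $\mathbf R(\theta)$. Here $n\to\infty$, and $P\to\infty$ in the Gaussian case.

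All objects below are sequences indexed by the code, and limits are taken along a fixed nonprincipal ultrafilter. For a sequence of nonempty finite sets $E$, put $\delta(E)=\lim\log|E|/L$. We write $mE$ for the $m$-fold sumset.

### A. An Error-Free Code over a Group

**Lemma 2.** *There are an abelian group $\mathbb G$, a set $\mathcal B\subset\mathbb G$ with $\delta(m\mathcal B-m\mathcal B)=\delta(\mathcal B)=1$ for every fixed $m\geq 1$, and a set containing a $2^{-o(L)}$ fraction of the message tuples, with the following property. On this set there is a function $X$ of the messages, with all levels in $\mathcal B$, such that each user $j$ can compute its wanted messages from $H_jX$ and its own messages.*

*Proof.* In the deterministic case, take $\mathbb G=\mathcal B=\mathbb F_q^n$, the relay's transmitted block, and the correctly decoded tuples.

In the Gaussian case, take $\mathbb G=\mathbb Z^n$ and $X=\lfloor X_R\rfloor$. Given the past, $Y_j(t)-H_jX(t)$ is Gaussian with identity covariance and mean in a fixed bounded set. Its density is thus at most $C\psi_j$, for a fixed probability density $\psi_j$ and a constant $C$.

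Generate this vector by rejection sampling from candidates $\xi_{j,t,1},\xi_{j,t,2},\dots$, drawn in advance from $\psi_j$. This does not change the law of the code. We get

$$Y_j(t)=H_jX(t)+\xi_{j,t,J_{j,t}},\qquad \mathbb E\,J_{j,t}=C.$$

By Markov's inequality, with probability at least $1/2$ decoding succeeds, $\|X_R\|^2\le10nP$, and $\sum J_{j,t}\le10KCn$. Fix the candidates, the acceptance coins and the uplink noise so that this event holds for at least half of the message tuples.

There are at most $2^{10KCn}=2^{o(L)}$ possible arrays $J$. Keep the tuples that produce the most frequent one. On them, $Y_j$ is a function of $H_jX$. Let $\mathcal B$ consist of the integer points of norm at most $5\sqrt{nP}$. A volume count shows that $\mathcal B$ and $m\mathcal B-m\mathcal B$ have $2^{L+O(n)}$ points. ∎

### B. Entropy Bounds

Make the messages uniform on the retained set. Every family of messages then has entropy $L$ times its total rate, up to $o(L)$. From now on, $Y_j$ means $H_jX$.

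Put $V_1=W_{32}$, $V_2=W_{31}$ and $V_3=W_{21}$, and let $\Omega$ collect all other messages. Write $h(\cdot)=\lim H(\cdot\mid\Omega)/L$. Under $h$, the $V_j$ are independent and each has entropy $R_p$.

Given its own and its wanted messages, the output of user $j$ has normalized entropy at most $n_j$ minus its wanted rate. By (4),

$$h(Y_j\mid V_{j'},V_{j''})=0\ \ (j\le3),\qquad h(Y_4),h(Y_5)\le2R_p,\qquad h(c^{(i)})\le1-\theta_i. \tag{6}$$

Given $\Omega$ and $(a,b,c)$, user 1 decodes $V_2$ and $V_3$. User 2 then has its own messages and decodes $V_1$. This is the single-sided genie argument of [3], and it gives $h(a,b,c)=3R_p$.

For $j\le3$, put $a_j=a+A_jc$ and $b_j=b+B_jc$. The triple $(a_j,b_j,c)$ has entropy $3R_p$. By (6), each of its pairs has entropy at most $2R_p$. Subadditivity and submodularity then force

$$h(a_j)=h(b_j)=h(c)=R_p,\qquad h(a_j,b_j)=h(a_j,c)=h(b_j,c)=2R_p. \tag{7}$$

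Next, let $F=b-Ga=b_1-Ga_1$. It is a function of $Y_3$ and also of $Y_1$. Since $V_1$ and $V_3$ are independent given $V_2$, (6) gives $h(F\mid V_2)=0$. Hence $F$ is independent of $Y_2$ under $h$. Also $h(F)\ge h(a,b)-h(a)=R_p$. Finally, $b_2-Ga_2=F+SGc$, so

$$h(Gc)\ge h(F\mid Y_2)\ge R_p. \tag{8}$$

We now pass from entropies to sets. For each code, take a large multiple $g$ of the number of retained tuples. Fix a sequence of $g$ values of $\Omega$ whose type is the law of $\Omega$. Let $\mathcal T$ be the set of sequences of triples $(a,b,c)$ whose joint type with it is the joint law. Replace $(\mathbb G,\mathcal B,L)$ by $(\mathbb G^g,\mathcal B^g,gL)$.

The permutations that fix the $\Omega$-sequence act transitively on $\mathcal T$. If $g$ grows fast enough, counting types shows that every integer matrix $\varphi$ satisfies

$$\delta(\varphi\mathcal T)=h(\varphi(a,b,c)). \tag{9}$$

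By transitivity, every integer linear map on such an image has fibers of equal size.

### C. A Dimension for Approximate Groups

We use four standard facts about nonempty finite subsets of an abelian group [21].

- *Triangle inequality:* $|X-Y||Z|\le|X+Z||Y+Z|$.
- *Covering lemma:* $X$ is covered by at most $|X\pm Y|/|Y|$ translates of $Y-Y$.
- *Plünnecke–Ruzsa:* if $|X-X|\le Q|X|$, then $|mX-m'X|\le Q^{m+m'}|X|$.
- *Balog–Szemerédi–Gowers:* let $Q\ge2$, and suppose that some $|X||Y|/Q$ pairs in $X\times Y$ have at most $Q\sqrt{|X||Y|}$ distinct sums. Then there are $X'\subset X$ and $Y'\subset Y$, each of relative size at least $Q^{-O(1)}$, with $|X'+Y'|\le Q^{O(1)}\sqrt{|X||Y|}$.

Consider sequences of functions $\mathbb N\to\mathbb G$ with finite image. Call one *negligible* if its image has $\delta=0$. Let $\mathcal G$ be the group of all such sequences modulo the negligible ones. Functions with values in $\mathbb G^d$ represent elements of $\mathcal G^d$.

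For $E\subset\mathbb G^d$, let $\langle E\rangle\subset\mathcal G^d$ be generated by the functions with values in $E$. Constants are negligible, so its elements are represented by functions with values in $E_m=mE-mE$ for some fixed $m$. The covering lemma gives

$$\delta(E'\pm E)\le\delta(E)<\infty\ \Longrightarrow\ \langle E'\rangle\subset\langle E\rangle. \tag{10}$$

If $\delta(E-E)=\delta(E)<\infty$, call $\langle E\rangle$ *tame* and put $\dim\langle E\rangle=\delta(E)$. In that case $\delta(E_m)=\delta(E)$ for all $m\ge1$.

**Lemma 3.** *The dimension is well defined and strictly increasing on tame groups. Products of tame groups are tame, and their dimensions add. If $\mathcal V$ is tame and $\varphi$ is an integer matrix, then $\varphi\mathcal V$ and $\mathcal V\cap\ker\varphi$ are tame, and their dimensions sum to $\dim\mathcal V$.*

*Proof.* Suppose $\langle E\rangle\subset\langle E'\rangle$, with both tame. A function that enumerates $E$ lies in $\langle E'\rangle$. So $E\subset Z+E'_m$ for some $m$ and some $Z$ with $\delta(Z)=0$. Hence $\delta(E)\le\delta(E+E')=\delta(E')$. If equality holds, (10) gives the reverse inclusion. The claim on products is immediate.

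Let $\mathcal V=\langle E\rangle$ and $E_m^0=E_m\cap\ker\varphi$. A translate of each fiber of $\varphi$ on $E$ lies in $E_1^0$. Choosing one point in each fiber gives the second inequality in

$$|E|\le|\varphi E||E_1^0|,\qquad |\varphi E||E_m^0|\le|E+E_m|.$$

Therefore

$$\delta(E_m^0)=\delta(E)-\delta(\varphi E)\quad\text{for all }m\ge1. \tag{11}$$

Applying (11) to $E-E$ as well gives $\delta(\varphi E-\varphi E)=\delta(\varphi E)$. So $\varphi\mathcal V=\langle\varphi E\rangle$ is tame. By (11) and (10), $\langle E_1^0\rangle$ is tame and contains every $\langle E_m^0\rangle$.

Finally, let $f$ take values in $E_m$, with $\varphi f$ negligible. Choose a preimage in $E_m$ for each value of $\varphi f$. Subtracting these preimages changes $f$ negligibly and moves its values into $E_{2m}^0$. Hence $\mathcal V\cap\ker\varphi=\langle E_1^0\rangle$. ∎

Applying Lemma 3 to the sum map on $\mathcal V\times\mathcal V'$ shows that sums and intersections are tame and obey the modular law. Put $\mathcal M=\langle\mathcal B\rangle$, which has dimension 1.

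### D. Recovering the Ring

Let $\mathcal T_a,\mathcal T_b,\mathcal T_c$ be the projections of $\mathcal T$. By (7) and (9), each has $\delta=R_p$. The pairs $(a,c)$ form a set with $\delta=2R_p$, and their sums $a+c$ form a set with $\delta=R_p$.

The Balog–Szemerédi–Gowers theorem and the triangle inequality give $N\subset\mathcal T_c$ with $\delta(N-N)=\delta(N)=R_p$. By (8), the fibers of $G$ on $\mathcal T_c$ have $\delta=0$, so $\delta(GN)=R_p$. Thus $\mathcal N=\langle N\rangle\subset\mathcal M^{2u}$ is tame of dimension $2r$, and $G$ is injective on it.

**Lemma 4.** *We have $A_2\mathcal N\subset A_1\mathcal N$ and $B_2\mathcal N\subset B_1\mathcal N$.*

*Proof.* Consider the bipartite graph of the pairs $(b,c)$ that occur in $\mathcal T$. All vertices $c$ have the same degree. So the edges with $c\in N$ still form a set with $\delta=2R_p$.

Let $N_b\subset N$ be the neighborhood of $b$ in this subgraph. Let $Z$ be the set of $b\in\mathcal T_b$ for which $|N_b|$ is at least half the average. These vertices carry at least half of the edges. Hence $\delta(Z)=R_p$, and $|N_b|\ge2^{R_pL-o(L)}$ uniformly on $Z$.

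Fix $j\in\{1,2\}$. Let $\Sigma_j$ be the set of values of $b+B_jc$ on $\mathcal T$, so that $\delta(\Sigma_j)=R_p$. For $b\in Z$, $z\in N$ and $c\in N_b$,

$$b+B_jz=(b+B_jc)+B_j(z-c).$$

So each point of $Z+B_jN$ has at least $\min_{b\in Z}|B_jN_b|$ representations as a sum from $\Sigma_j$ and $B_j(N-N)$.

By (11), the largest fiber of $B_j$ on $N$ has $\delta\le R_p-\delta(B_jN)$. The number of representations therefore has exponent at least $\delta(B_jN)=\delta(B_j(N-N))$. It follows that $\delta(Z+B_jN)\le R_p$.

The triangle inequality now gives $\delta(B_2N-B_1N)\le R_p=\delta(B_1N)$, and (10) applies. The same argument with the pairs $(a,c)$ proves the other inclusion. ∎

Lemma 4 says that $T\mathcal N\subset\mathcal N$ and $(SG+GT)\mathcal N\subset G\mathcal N$. Hence $SG\mathcal N\subset G\mathcal N$.

Let $\mathcal N_0$ be the projection of $\mathcal N$ onto its first $u$ coordinates. It is also the projection of $G\mathcal N$ onto its first $u$ coordinates. So it is invariant under both $\Pi$ and $S_0$.

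Put $\mathcal N_1=\{v':(0,v')\in\mathcal N\}$. Since $G$ is injective on $\mathcal N$, the map $\ell$ is injective on $\mathcal N_1$. Moreover,

$$(T^2-T)(2T-I)(v,v')=(0,v),$$

so $\mathcal N_0\subset\mathcal N_1$. Consequently

$$\dim\mathcal N_0\le\dim\mathcal N_1\le r,\qquad \dim\mathcal N_0+\dim\mathcal N_1=2r.$$

Thus $\dim\mathcal N_0=r$, and $\ell$ maps $\mathcal N_0$ bijectively onto $\mathcal M^r$. By Lemma 1, $\mathcal R$ acts on $\mathcal M$.

The graph of each $t_i$ is a projection of $\mathcal N$, so it is tame. Graphs of sums and compositions are obtained by products, kernels and images, so every $t\in\mathcal R$ has a tame graph. Intersect this graph with $\mathcal V\times\mathcal M$ or $\mathcal M\times\mathcal V$ and project. Lemma 3 then gives the required closure properties and the rank–nullity formula.

Finally, $t_i\mathcal M$ is the projection of $\mathcal N$ onto the coordinate $c^{(i)}$. By (6) and (9), its dimension is at most $1-\theta_i$. This proves Theorem 3(b). ∎

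## V. Undecidability

### A. A Fixed Group

By Minsky's theorem [22], there is a two-counter machine with the following property. Let $\mathcal P$ and $\mathcal Q$ be the sets of $m$ for which it halts in its accepting and rejecting state, respectively, when started in state $\mathsf s_0$ with counters $(m,0)$. Then no decidable set contains $\mathcal P$ and avoids $\mathcal Q$.

We write $[g,g']=gg'g^{-1}g'^{-1}$.

**Lemma 5.** *There are a finitely presented group $\Gamma$, elements $g_0,g_*\in\Gamma$, and a word $\Psi(\gamma)$ in one variable with constants from $\Gamma$, such that $g_m=\Psi^m(g_0)$ has the following properties. If $m\in\mathcal Q$, then $[g_m,g_*]=1$. If $m\in\mathcal P$, then $[g_m,g_*]\ne1$ in some finite quotient of $\Gamma$.*

*Proof.* Define a ring $\mathcal A$ with one generator for each state and further generators $\alpha_1,\alpha_2,\alpha_3,\zeta_1,\zeta_2$. Any two of these five commute, except for the pairs $(\alpha_1,\zeta_1)$ and $(\alpha_2,\zeta_2)$. We add these relations:

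- If state $\mathsf s$ increments counter $i$ and goes to $\mathsf s'$, then $\mathsf s=\mathsf s'\alpha_i\alpha_3$.
- If $\mathsf s$ goes to $\mathsf s'$ when counter $i$ is zero, and otherwise decrements it and goes to $\mathsf s''$, then $\mathsf s\zeta_i=\mathsf s'\zeta_i\alpha_3$ and $\mathsf s\alpha_i=\mathsf s''\alpha_3$.
- The rejecting state is $0$.

Represent state $\mathsf s$ with counters $(i,j)$ at time $t$ by $\mathsf s\alpha_1^i\alpha_2^j\alpha_3^t\zeta_1\zeta_2$. This element is constant along a run. Hence $w_m=\mathsf s_0\alpha_1^m\zeta_1\zeta_2$ is zero for $m\in\mathcal Q$.

Let $m\in\mathcal P$. Consider all timed configurations, with $t\ge0$, that lead to the same final timed configuration as $(\mathsf s_0,m,0,0)$. There are finitely many, because each step increases $t$ and each configuration has finitely many predecessors. Let $\chi_{\mathsf s}:\mathbb N^3\to\mathbb F_2$ indicate those with state $\mathsf s$. Let $\mathcal F$ be the space of functions supported in a finite box $[0,B]^3$ that contains all these supports.

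Let $\mathcal A$ act on the right of $\mathbb F_2\oplus\mathcal F$. On $\mathcal F$, the generator $\alpha_i$ adds one to the $i$th argument, and $\zeta_i$ multiplies by the indicator that this argument is zero. Both vanish on $\mathbb F_2$. A state $\mathsf s$ sends $(1,0)$ to $(0,\chi_{\mathsf s})$ and vanishes on $\mathcal F$.

The instruction relations hold because a nonhalting configuration belongs to our set exactly when its successor does. No rejecting configuration belongs to it. The element $w_m$ sends $(1,0)$ to a function that is nonzero at the origin. So $w_m\ne0$ in a finite quotient ring $\bar{\mathcal A}$.

Let $\Gamma$ be the Steinberg group $\mathrm{St}_4(\mathcal A)$. Its generators $x_{ij}(w)$ are additive in $w$ and satisfy $[x_{ij}(w),x_{jl}(w')]=x_{il}(ww')$ for distinct $i,j,l$. Krstić and McCool [23] proved that $\mathrm{St}_n$ of a finitely presented ring is finitely presented for $n\ge4$. Put

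$$g_0=x_{12}(\mathsf s_0),\qquad g_*=x_{23}(\zeta_1\zeta_2),\qquad \Psi(\gamma)=[[\gamma,x_{23}(\alpha_1)],x_{32}(1)].$$

Then $g_m=x_{12}(\mathsf s_0\alpha_1^m)$ and $[g_m,g_*]=x_{13}(w_m)$. For $m\in\mathcal P$, this element is nontrivial in the image of $\Gamma$ in the finite group $\mathrm{GL}_4(\bar{\mathcal A})$. ∎

Suppose $m\in\mathcal P$, and let $\bar\Gamma$ be this finite quotient. Over any field, $[g_m,g_*]-1$ has rank at least $|\bar\Gamma|/2$ in the regular representation $\mathbb F[\bar\Gamma]$. So there are linear maps $\lambda_i,\mu_i$ on $\mathbb F[\bar\Gamma]$ with

$$\sum_{i=1}^2\lambda_i\big([g_m,g_*]-1\big)\mu_i=1. \tag{12}$$

### B. Five Users

*Proof of Theorem 1.* Obtain $\mathcal R_m$ from the group ring $\mathbb Z[\Gamma]$ by adding generators $\lambda_1,\lambda_2,\mu_1,\mu_2$ and the relation (12). Its five-user channel and its rates are computable from $m$.

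If $m\in\mathcal P$, then $\mathcal R_m$ acts on $\mathbb F[\bar\Gamma]$, and the tuple lies in $\mathcal C$ by Theorem 3(a). If $m\in\mathcal Q$, then $\mathcal R_m=0$, and the tuple lies outside $\mathcal C$ by Theorem 3(b). A decision algorithm would therefore separate $\mathcal P$ from $\mathcal Q$. ∎

### C. One Channel with Seven Users

We now let the rates select $m$. Obtain $\mathcal R$ from $\mathbb Z[\Gamma]$ by adding an invertible generator $\gamma$ and generators $\sigma,\tau,\rho,\lambda_1,\lambda_2,\mu_1,\mu_2,\nu_1,\dots,\nu_7$. Require $\sigma$ to commute with $\mu_1$, $\mu_2$ and the generators of $\Gamma$, and impose

$$\sigma\tau=\tau\sigma,\qquad \sigma=\nu_1\tau,\qquad \tau=\nu_2\sigma,\qquad 1=\rho+\sigma\nu_3+\tau\nu_4, \tag{13}$$

$$\gamma\sigma=\sigma\Psi(\gamma),\qquad \gamma-g_0=\sigma\nu_5, \tag{14}$$

$$1-\sum_{i=1}^2\lambda_i\big([\gamma,g_*]-1\big)\mu_i=\nu_6\sigma+\tau\nu_7. \tag{15}$$

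Take $t_1=\sigma$ and $t_2=\rho$. Put

$$\varepsilon_m=\frac{2}{(m+1)(m+2)},\qquad \theta(m)=\big((m+1)\varepsilon_m,\ 1-\varepsilon_m\big).$$

*Proof of Theorem 2.* We show that $\mathbf R(\theta(m))$ lies in $\mathcal C$ for $m\in\mathcal P$ and lies outside $\mathcal C$ for $m\in\mathcal Q$.

Let $m\in\mathcal P$, and take

$$M=\big(\mathbb F[\sigma,\tau]/(\sigma,\tau)^{m+1}\big)\otimes\mathbb F[\bar\Gamma].$$

Let $\Gamma$ and the maps $\lambda_i,\mu_i$ of (12) act on the second factor. Let $\gamma$ act as $g_i$ on the component $\sigma^i\tau^j$. Let $\rho$ project onto the component of degree zero.

Both $\sigma$ and $\tau$ have the degree-$m$ part as their kernel, and the image of $1-\rho$ is $\sigma M+\tau M$. So (13) can be satisfied. The first relation in (14) holds by the definition of $\gamma$. The second can be satisfied because $\gamma-g_0$ maps into $\sigma M$.

The left side of (15) preserves each component, and it vanishes on the component $\sigma^m$ by (12). Its part on the components with $j=0$ thus vanishes on $\ker\sigma$ and has the form $\nu_6\sigma$. Its remaining part maps into $\tau M$ and has the form $\tau\nu_7$.

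The kernels of $\sigma$ and $\rho$ occupy the fractions $(m+1)\varepsilon_m$ and $1-\varepsilon_m$ of $M$. So Theorem 3(a) applies.

For the other direction, let $\mathbf R(\theta)\in\mathcal C$, and take $\mathcal M$ from Theorem 3(b). By (13), $\sigma$ and $\tau$ commute and have the same kernel. By induction, so do $\sigma^i$ and $\tau^i$. Put

$$d_i=\dim(\sigma^i\mathcal M+\tau\mathcal M)-\dim\tau\mathcal M.$$

Then $d_0=\dim\ker\sigma\ge\theta_1$. By (13), $\sigma^i\mathcal M\subset\sigma^i\rho\mathcal M+\sigma^{i+1}\mathcal M+\tau\mathcal M$. Hence

$$d_i\ge\theta_1-i(1-\theta_2). \tag{16}$$

Equality of kernels and the inclusion $\sigma^i\tau\mathcal M\subset\sigma^i\mathcal M\cap\tau\mathcal M$ give

$$\dim\tau^i\mathcal M-\dim\tau^{i+1}\mathcal M=\dim\sigma^i\mathcal M-\dim\sigma^i\tau\mathcal M\ge d_i.$$

Summing over $0\le i\le m$ yields

$$(m+1)\theta_1-\binom{m+1}{2}(1-\theta_2)\le1-\dim\tau^{m+1}\mathcal M. \tag{17}$$

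At $\theta=\theta(m)$, the left side equals 1. So $\tau^{m+1}=0$ on $\mathcal M$, and hence $\sigma^{m+1}=0$. By (16), $d_m\ge\varepsilon_m>0$, so $\sigma^m\mathcal M\not\subset\tau\mathcal M$.

Suppose now that $m\in\mathcal Q$. By (14), every word $w(\gamma)$ with constants from $\Gamma$ satisfies $w(\gamma)\sigma=\sigma w(\Psi(\gamma))$. In particular, these words preserve $\sigma\mathcal M$, and

$$\big([\gamma,g_*]-1\big)\sigma^m=\sigma^m\big([\Psi^m(\gamma),g_*]-1\big).$$

On $\mathcal M/\sigma\mathcal M$, the element $\gamma$ acts as $g_0$. The last bracket thus acts there as $[g_m,g_*]-1=0$. Since $\sigma^{m+1}=0$, both sides of the display vanish.

Multiplying (15) on the right by $\sigma^m$ now gives $\sigma^m=\tau\nu_7\sigma^m$. This contradicts $\sigma^m\mathcal M\not\subset\tau\mathcal M$. A decision algorithm for $\mathcal C$ would therefore separate $\mathcal P$ from $\mathcal Q$. ∎

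*Proof of Corollary 1.* By Wilkie's theorem [24], every definable subset of $\mathbb R$ is a finite union of points and intervals. If $\mathcal C$ were definable, so would be the set of real $m\ge0$ with $\mathbf R(\theta(m))\in\mathcal C$. It would contain either all large integers or none of them. This is impossible, because $\mathcal P$ and $\mathcal Q$ are both infinite.

A definable family within $o(\log P)$ of the Gaussian capacity region would define $\mathcal D$ as its normalized limit. ∎

## VI. Discussion

The difficulty in Theorem 1 comes from having both kinds of message. With common messages alone, the deterministic problem is a multi-source multicast, and the cut-set bound is tight [25]. With the private messages of users 1, 2, 3 alone, the two listeners play no role. When both kinds are present, the private streams must be independent at the active users and aligned at the listeners. Alignment forces invariance under $T$ and $S$, and independence forces injectivity of $G$. Together these conditions can express any finite system of noncommutative polynomial equations.

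The positive instances use linear, nonadaptive codes, which have zero error in the deterministic case. So Theorems 1 and 2 remain true under any of these restrictions. We illustrate Theorem 3 with two simpler rings.

*Example 1:* Let $\mathcal R=\mathbb Z/p\mathbb Z$ with $p$ prime. If $q$ is a power of $p$, the five-user tuple lies in $\mathcal C_q$ by Theorem 3(a). For all other $q$, and for the Gaussian channel, multiplication by $p$ is injective on $\mathbb G$. It is then nonzero on $\mathcal M$, so the tuple lies outside $\mathcal C$. The same integer matrices therefore behave differently over a finite field and over the reals, even for nonlinear codes.

*Example 2:* Keep only the generators and relations of (13). Then, for $\theta\in[0,1]^2$, the tuple $\mathbf R(\theta)$ lies in $\mathcal C$ if and only if

$$(m+1)\theta_1-\binom{m+1}{2}(1-\theta_2)\le1\quad\text{for all }m\ge0.$$

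Necessity is (17). For sufficiency, the module $\mathbb F[\sigma,\tau]/(\sigma,\tau)^{m+1}$ achieves $\theta(m)$. For $m\ge1$, the $m$th bound is tight at both $\theta(m-1)$ and $\theta(m)$, so time sharing and closure give the rest. This section of the capacity region is an explicit polygon with infinitely many sides.

## VII. Conclusions

We considered the reciprocal Y-channel with common and private messages and arbitrary integer channel matrices. For five users, membership in the deterministic capacity region or in the Gaussian DoF region is undecidable. For seven users, this holds for one fixed channel. That channel has no single-letter capacity formula with bounded alphabets, and its Gaussian version has no constant-gap log-determinant formula.

Our results do not cover four users, generic matrices, or the single-antenna shift links of [1]. We also have not shown that these regions cannot be approximated to a prescribed accuracy. These questions, and whether one fixed five-user channel can have an undecidable region, are left for future work.
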